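# The Price of Discarding Non-Support Vectors in Online Regression with the Truncated ε-Insensitive Pinball Loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** Online support vector regression with the truncated ε-insensitive pinball loss ignores two kinds of samples: those it fits well and those it regards as outliers. We determine what this costs in worst-case regularized regret, for randomized learners that choose a hypothesis before seeing the next input. Suppose that all inputs are kept, but only the labels of support vectors. For the Gaussian kernel on a bounded domain, there is a sharp threshold. The minimax regret is $\Theta(T^{2/3})$ if $\varepsilon>0$ and $\delta-\varepsilon<C\max\{1,\tau\}^2$. It is $\sqrt T$, up to logarithmic factors, if $\varepsilon=0$ or $\delta-\varepsilon>C\max\{1,\tau\}^2$. The $O(T^{2/3})$ upper bound holds for every bounded kernel, uses only inputs and slopes, and has no logarithmic or dimension factor. If the inputs of non-support vectors are also discarded, then for the Gaussian kernel on all of $\mathbb R^d$ no learner has a better worst case than the zero function.

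**Keywords:** online learning; non-convex loss function; sparsity; regret lower bound; partial feedback

**MSC:** 68Q32; 68W27

## 1. Introduction

Kernel regression on a data stream should tolerate outliers and store few samples. Shan et al. [1] pursue both goals with the truncated ε-insensitive pinball loss (TIPL), which has an insensitivity parameter $\varepsilon$, a truncation parameter $\delta$ and an asymmetry parameter $\tau$. Their algorithm, TIPOSVR, is online gradient descent on the regularized loss, with regularization parameter $C$. A sample enters the update only if its residual lies on a sloping part of the loss. Such a sample is a *support vector*.

Theorem 1 of [1] states an $O(\sqrt T)$ regret bound against the best function in hindsight. It assumes, among other things, that the residuals avoid two intervals next to the truncation points. This is a condition on the algorithm's own trajectory. We ask what can be guaranteed without it, by *any* algorithm that ignores what TIPOSVR ignores.

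The main obstacle comes from combining insensitivity with truncation. A discarded sample has either zero loss or maximal loss, and the learner does not know which. Whether this matters depends on

$$W=\frac{\delta-\varepsilon}{CX^2\max\{1,\tau\}^2},\qquad X^2=\max_x k(x,x).$$

Our contributions concern learners that, like TIPOSVR, fix their hypothesis before the next input arrives.

1. **Lower bounds.** If $\varepsilon>0$ and $W<1$, every learner that discards the labels of non-support vectors has regret $\Omega(T^{2/3})$, even on i.i.d. data with a single input. For learners that use labels only through the slope of the loss, this holds for all parameter values (Theorem 1).
2. **An exact value.** If the inputs of non-support vectors are discarded too, the zero function is minimax optimal for the Gaussian kernel on $\mathbb R^d$, and the regret is linear (Theorem 2).
3. **A matching algorithm.** Inputs and slopes suffice for regret $O(T^{2/3})$ with every bounded kernel (Theorem 3).
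4. **Sharpness of the threshold.** For the Gaussian kernel on a bounded domain, a label-discarding learner has regret $\sqrt T$ up to logarithms if $\varepsilon=0$ or $W>1$ (Theorem 4).

The algorithms serve to show that the lower bounds are tight, and they are not efficient. The boundary case $W=1$, $\varepsilon>0$ is left open.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 contains the results and proofs. Section 5 evaluates the threshold on the parameters of [1], and Section 6 concludes.

## 2. Literature Review

### 2.1. Robust Loss Function

Collobert et al. [2] showed that truncating a loss reduces the number of support vectors. Liang et al. [3] used the truncated ε-insensitive loss for online regression, and [1] adds asymmetry to their approach. We use neither paper's conditional regret bound.

### 2.2. Online Learning Algorithm

When the whole loss function is revealed, non-convex Lipschitz losses admit regret close to $\sqrt T$. This follows from sequential complexities [4] or, in finite dimension, from perturbed-leader methods [5,6]. Gradient methods for non-convex losses have been analyzed for local regret [7] and under hidden convexity [8].

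The rates $\sqrt T$ and $T^{2/3}$ are familiar from finite partial monitoring games [9]. Our Lemma 1 is the standard testing argument of that theory. The closest lower bound we know is in [10], where comparing two tax rates requires integrating demand over suboptimal rates between them. Theorem 1(b) uses the same mechanism. Theorem 1(c) instead uses the two flat levels of TIPL.

The closest upper bounds are the chaining algorithms of Cesa-Bianchi et al. [11]. Under partial feedback they require finite sup-norm covers and observe the losses of all predictions on one side of their own. Neither is available in Theorem 3. We borrow their tree of experts, together with implicit exploration [12] and optimistic bonuses [13]. Lemma 4 is inspired by vector balancing [14]. To our knowledge, the threshold and the dimension-free $T^{2/3}$ bound are new.

## 3. Related Work

### 3.1. Truncated ε-Insensitive Pinball Loss

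For $\tau>0$ and $0\le\varepsilon<\delta$, the loss of [1] is

$$L(u)=\min\{\delta-\varepsilon,\ \max\{-\tau u-\varepsilon,\ u-\varepsilon,\ 0\}\}.$$

Its slope $L'$ is $1$ on $[\varepsilon,\delta)$, $-\tau$ on $[-\delta/\tau,-\varepsilon/\tau)$, and $0$ elsewhere.

### 3.2. Online SVR

Let $\mathcal H$ be the Hilbert space of a kernel $k$ with $X^2=\max_xk(x,x)\in(0,\infty)$. In round $t$, the learner chooses $f_t\in\mathcal H$, possibly at random. Simultaneously, an adversary who knows the past chooses $(x_t,y_t)$. Set

$$R_t(f)=\tfrac12\|f\|^2+C\,L(f(x_t)-y_t),\qquad \mathrm{Reg}_T=\mathbb E\Big[\sum_{t\le T}R_t(f_t)-\inf_{g\in\mathcal H}\sum_{t\le T}R_t(g)\Big].$$

The sample is a support vector if $L'(f_t(x_t)-y_t)\ne0$. We consider three kinds of learners.

| Learner | Observation after round $t$ | Minimax regret |
|---|---|---|
| Label-discarding | $x_t$, and also $y_t$ for a support vector | $V_T^L$ |
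| Slope | $x_t$ and $L'(f_t(x_t)-y_t)$ | $V_T^S$ |
| Sample-discarding | $(x_t,y_t)$ for a support vector, otherwise nothing | $V_T^D$ |

TIPOSVR can be run in all three models. Clearly $V_T^L\le V_T^S$.

## 4. Regret of Online SVR with Discarded Samples

### 4.1. The Normalized Loss and Its Properties

Put $G=C\max\{1,\tau\}$ and $a_t=\pm k(x_t,\cdot)/X$, with the plus sign exactly when $\tau\le1$. Measure hypotheses in units of $GX$ and risks in units of $G^2X^2$, and subtract the constant $W$ from each risk. Then

$$R_t(f)=\tfrac12\|f\|^2+\psi_{\theta_t}(\langle f,a_t\rangle),\qquad\|a_t\|\le1.$$

Here $\theta_t$ is an invertible affine function of $y_t$, and we also call it the label. With $\nu=\min\{\tau,1/\tau\}$, the pieces of $\psi_\theta$ from left to right are:

- an outlier region with value $0$;
- an interval of length $W/\nu$ with slope $-\nu$;
- the insensitive region, with value $-W$ and length $\ell=\varepsilon(1+1/\tau)/(GX^2)$;
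- the interval from $\theta-W$ to $\theta$, with slope $1$;
- an outlier region with value $0$.

All proofs use these units. The first property can be read off the list.

**Property 1.** *We have $\psi_\theta(z)\ge-\min\{(\theta-z)_+,W\}$, with equality for $z\ge\theta-W-\ell$. Also $\psi_\theta'(z')-\psi_\theta'(z)\ge-1$ whenever $z<z'$.*

**Property 2.** *Let $F$ be an average of risks $R_t$. If $F(f),F(g)\le\inf F+\rho$, then $\|f-g\|\le1+\sqrt{8\rho}$.*

**Proof.** Suppose $D=\|f-g\|>1$, and let $\phi(s)=F(f+s(g-f)/D)$. By Property 1, $\phi'(s')-\phi'(s)\ge s'-s-1$ at points of differentiability $s<s'$. For $h=(D-1)/2$,

$$2\rho\ge\phi(D)-\phi(D-h)+\phi(0)-\phi(h)=\int_0^h[\phi'(D-h+s)-\phi'(s)]\,ds\ge h^2.\qquad\square$$

Thus two optimal hypotheses are at most $1$ apart, while the two flat levels of the loss are separated by a distance $W$. This comparison is the source of the threshold.

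### 4.2. Lower Bounds

Fix one input with $\|a\|=1$. Consider finitely supported label laws $P_\alpha$, $|\alpha|\le1$. Two labels $\theta^\pm$ have masses $b(1\pm\alpha)/2$, and the other masses do not depend on $\alpha$. Write $F_\alpha(z)=z^2/2+\mathbb E_\alpha\psi_\theta(z)$.

**Lemma 1.** *Let $N_0\ni0$ and $N_1\ni-r$ be disjoint intervals, and let $\gamma,\kappa>0$. Suppose that*

$$F_\alpha(z)=\tfrac12z^2\ \text{ on }N_0,\qquad F_\alpha(z)=\tfrac12(z+r)^2-\kappa\alpha\ \text{ on }N_1,\qquad F_0\ge\gamma\ \text{ elsewhere}.$$

*Put $c=\min\{\gamma/2,\kappa/100\}$. Every learner has regret at least $c\sqrt T$ on i.i.d. labels from some $P_\alpha$. If $\theta^+$ and $\theta^-$ give the same observation at every prediction in $N_0\cup N_1$, the bound improves to $cT^{2/3}$.*

**Proof.** Let $z_t=\langle f_t,a\rangle$. Since $\|f_t\|\ge|z_t|$, the regret under $P_\alpha$ is at least $\mathbb E\sum_t[F_\alpha(z_t)-\min F_\alpha]$.

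Let $n_0,n_1,n_*$ be the expected numbers of predictions in $N_0$, in $N_1$ and elsewhere, under $P_0$. The regret under $P_0$ is at least $\gamma n_*$, so we may assume $n_*<T^{2/3}/2$. Then $n_i\ge T/4$ for some $i\in\{0,1\}$.

For $|\alpha|\le1/8$ we have $\mathrm{KL}(P_0\|P_\alpha)=-\frac b2\ln(1-\alpha^2)\le\alpha^2$. By the chain rule, the divergence between the laws of the transcripts is at most $n'\alpha^2$. Here $n'=T$ in general, and $n'=n_*$ under the additional hypothesis.

Take $|\alpha|=1/(8\sqrt{1+n'})$, with $\alpha>0$ if $i=0$ and $\alpha<0$ if $i=1$. By Pinsker's inequality, at least $T/8$ predictions lie in $N_i$ in expectation under $P_\alpha$. Each has excess risk at least $\kappa|\alpha|$. The regret is therefore at least $\kappa T/(64\sqrt{1+n'})$, which gives both claims. $\square$

**Theorem 1.** *For every kernel as in Section 3.2 and every $T\ge1$, the following bounds hold, already on i.i.d. streams with a single input. Let $c_0=G^2X^2\min\{1,W\}^2/800$.*

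*(a) $V_T^L\ge c_0\sqrt T$.*

*(b) $V_T^S\ge c_0T^{2/3}$.*

*(c) If $\varepsilon>0$ and $W<1$, then $V_T^L\ge c_1G^2X^2T^{2/3}$, where $c_1>0$ depends only on $W$ and $\ell$.*

**Proof.** Call a label *far* if its left outlier region contains $(-\infty,1+2\sqrt W]$. For larger $z$ we always have $F_0(z)\ge z^2/2-W\ge1/2$. Far labels can therefore be ignored when checking Lemma 1 with $\gamma\le1/2$.

*(a), (b).* Let $r=\min\{1,W\}$. Give $\theta^\pm=-r/2\pm r/8$ the masses $r(1\pm\alpha)/2$, and give the remaining mass to a far label. Let $N_0,N_1$ be the open intervals of radius $3r/8$ about $0$ and $-r$.

Both labels $\theta^\pm$ give slope $0$ on $N_0$ and slope $1$ on $N_1$. The formulas of Lemma 1 hold there with $\kappa=r^2/8$. Elsewhere, Property 1 bounds $F_0(z)$ below by

$$\tfrac12(z+r)^2\ \ (z\le\theta^-),\qquad \tfrac12(z+\tfrac r2)^2+\tfrac{r^2}{16}\ \ (\theta^-\le z\le\theta^+),\qquad \tfrac12z^2\ \ (\theta^+\le z\le 1+2\sqrt W).$$

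So $\gamma=r^2/16$ is admissible, and $c=r^2/800$.

*(c).* Choose $r$ with $W<r<\min\{1,2W\}$, and set

$$\rho=\tfrac12\min\{r-W,\ 2W-r,\ \ell\}\in(0,r/4),\qquad b=\min\{1-r,\ \rho^2/4\}.$$

Let $N_0,N_1$ be the open intervals of radius $\rho$ about $0$ and $-r$. Use four labels:

| Label | Mass | On $N_0$ | On $N_1$ |
|---|---|---|---|
| $\theta^\circ=-r/2-bW/(2r)$ | $r$ | outlier | slope $1$ |
| $\theta^+=-r+W+\rho$ | $b(1+\alpha)/2$ | outlier | insensitive |
| a far label $\theta^-$ | $b(1-\alpha)/2$ | outlier | outlier |
| another far label | $1-r-b$ | outlier | outlier |

The first row holds because $-3r/4\le\theta^\circ\le-r/2$ and $\theta^\circ-W\le-r-\rho$. The second holds because $\theta^+\le-\rho$, $\theta^+-W=-r+\rho$ and $\ell\ge2\rho$. Thus both $\theta^+$ and $\theta^-$ are discarded at every prediction in $N_0\cup N_1$.

On $N_0$ we have $F_\alpha(z)=z^2/2$. On $N_1$,

$$F_\alpha(z)=\tfrac12z^2-r(\theta^\circ-z)-\tfrac12b(1+\alpha)W=\tfrac12(z+r)^2-\tfrac12bW\alpha.$$

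At all other $z\le1+2\sqrt W$,

$$F_0(z)\ge\tfrac12z^2-r(-\tfrac r2-z)_+-\tfrac12bW=\tfrac12\min\{z^2,(z+r)^2\}-\tfrac12bW\ge\rho^2/4.$$

Lemma 1 applies with $\kappa=bW/2$ and $\gamma=\rho^2/4$. $\square$

**Theorem 2.** *For the Gaussian kernel on $\mathbb R^d$ and $r=\min\{1,W\}$,*

$$V_T^D=G^2X^2\,(r-r^2/2)\,T.$$

*The learner $f_t\equiv0$ attains this value.*

**Proof.** For every $g$ we have $R_t(0)-R_t(g)\le\min\{\|g\|,W\}-\|g\|^2/2\le r-r^2/2$. This is the upper bound.

For the lower bound, let $f_1,\dots,f_T$ be the random hypotheses that the learner plays if it never sees a support vector. Fix $0<\rho<r$. Every function in $\mathcal H$ vanishes at infinity. By dominated convergence, the event $\max_t|f_t(x)|<\rho$ has probability tending to $1$ as $|x|\to\infty$.

Present the input $x$ with label $\theta=-\rho$ in every round. On that event all samples are discarded, and every round has risk at least $0$. The comparator $-ra_1$ has risk $r^2/2-(r-\rho)$. Outside the event, the regret is nonnegative because the stream is constant. Let $|x|\to\infty$ and then $\rho\to0$. $\square$

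### 4.3. An Aggregation Rule

Both upper bounds use the following rule. A *path* is an element $\omega$ of a finite product $\Omega_1\times\dots\times\Omega_J$. In each of $n$ rounds, the learner holds a distribution $\mu_t$ on paths. Write $\mathbb E_t$ for expectation given the past and the current sample.

Level $j$ has a cost $c_{t,j}$, an error bound $\beta_{t,j}$, and an estimate $b_{t,j}+Y_{t,j}$ of the cost. All are functions of the prefix $(\omega_1,\dots,\omega_j)$, and only $Y_{t,j}$ is random under $\mathbb E_t$. After the round the learner knows $b,Y,\beta$. Omitting indices, assume that for constants $\lambda_j,B_j>0$,

$$|\lambda_jY|\le1,\qquad|b+\mathbb E_tY-c|\le\beta,\qquad\lambda_j\mathbb E_tY^2\le\beta,\qquad|c|+4\beta\le B_j.\tag{1}$$

Put $\hat c=b+Y-2\beta$. For a full path, let $\Phi_t(\omega)=\sum_{s\le t}\sum_j\hat c_{s,j}(\omega)$. For a prefix $\pi$ of length $j-1$, define

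$$e^{-\lambda_j\Phi_t(\pi)/2}=\frac1{|\Omega_j|}\sum_{\omega_j}e^{-\lambda_j\Phi_t(\pi,\omega_j)/2},\qquad\mu_t(\omega_j\mid\pi)\propto e^{-\lambda_j\Phi_{t-1}(\pi,\omega_j)/2}.\tag{2}$$

**Lemma 2.** *Assume (1), $\lambda_{j+1}\ge2\lambda_j$ and $|\Omega_{j+1}|\ge|\Omega_j|^2$. Then*

$$\mathbb E\Big[\sum_{t,j}\mathbb E_{\mu_t}c_{t,j}-\min_\omega\sum_{t,j}c_{t,j}(\omega)\Big]\le\sum_j\Big[\frac{4\ln|\Omega_j|}{\lambda_j}+\frac{n\lambda_jB_j^2}2+4\,\mathbb E\sum_t\mathbb E_{\mu_t}\beta_{t,j}\Big].$$

**Proof.** Fix $t$. The quantity $M_\lambda(Z)=-\lambda^{-1}\ln\mathbb E_{\mu_t}e^{-\lambda Z}$ is nonincreasing in $\lambda$. Let

$$D_j=(\Phi_t-\Phi_{t-1})(\omega_1,\dots,\omega_j)-\sum_{i\le j}\hat c_{t,i},$$

so that $D_J=0$. By (2),

$$e^{-\lambda_jD_{j-1}/2}=\mathbb E_{\mu_t}\big[e^{-\lambda_j(\hat c_{t,j}+D_j)/2}\mid\omega_1,\dots,\omega_{j-1}\big].$$

Cauchy–Schwarz gives $M_{\lambda_j/2}(D_{j-1})\ge M_{\lambda_j}(\hat c_{t,j})+M_{\lambda_j}(D_j)$. Since $\lambda_j\le\lambda_{j+1}/2$, iteration yields $D_0\ge\sum_jM_{\lambda_j}(\hat c_{t,j})$. Summing over $t$ and using (2) again,

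$$\sum_{t,j}M_{\lambda_j}(\hat c_{t,j})\le\Phi_n(\varnothing)\le\min_\omega\sum_{t,j}\hat c_{t,j}(\omega)+\sum_j\frac{2\ln|\Omega_j|}{\lambda_j}.\tag{3}$$

From (1) and $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$\mathbb E_te^{\lambda_j(\hat c-c)}\le1,\qquad\mathbb E_te^{-\lambda_j\hat c}\le e^{-\lambda_j(c-4\beta)}.$$

There are at most $|\Omega_j|^2$ prefixes of length $j$. The first inequality and Jensen's inequality therefore give

$$\mathbb E\max_\omega\sum_t(\hat c_{t,j}-c_{t,j})\le2\ln|\Omega_j|/\lambda_j.$$

The second inequality, Jensen's inequality and Hoeffding's lemma give

$$\mathbb E_tM_{\lambda_j}(\hat c)\ge M_{\lambda_j}(c-4\beta)\ge\mathbb E_{\mu_t}(c-4\beta)-\lambda_jB_j^2/2.$$

Insert both bounds into (3). $\square$

### 4.4. A Matching Algorithm for Every Bounded Kernel

We first replace the comparator by a sequence built from past inputs. Given $g\in\mathcal H$, define

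$$u_1=0,\qquad\sigma_t=\operatorname{sign}\langle g-u_t,a_t\rangle,\qquad u_{t+1}=\frac1t\sum_{s\le t}\sigma_sa_s.$$

**Lemma 3.** $\sum_{t\le T}[R_t(u_t)-R_t(g)]\le2(1+\ln T)$.

**Proof.** This is the usual argument for strongly convex gradient descent [15]. Put $\nabla_t=u_t-\sigma_ta_t$, so that $\|\nabla_t\|\le2$ and $u_{t+1}=u_t-\nabla_t/t$. Since $\psi_{\theta_t}$ is $1$-Lipschitz,

$$R_t(u_t)-R_t(g)\le\langle\nabla_t,u_t-g\rangle-\tfrac12\|u_t-g\|^2\le\tfrac{t-1}2\|u_t-g\|^2-\tfrac t2\|u_{t+1}-g\|^2+\tfrac2t.$$

Sum over $t$. $\square$

Next we encode $(u_t)$ by a short word. Let $m\le n$ be powers of two, and split rounds $1,\dots,2n$ into $2m$ blocks of length $n/m$. Let $\Sigma_b$ be the average of $a_s\otimes a_s$ over block $b$. Let $v_{b,1},\dots,v_{b,m}$ be its leading unit eigenvectors, padded with zeros if its rank is below $m$.

A *word* specifies, for each block, a vector $d_b\in\{\pm v_{b,i}\}$ by its sign and index, and a bit $\chi_b$. There are $(4m)^{2m}$ words. Starting from $H_0=g_1=0$, set

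$$H_b=H_{b-1}+2d_b-\chi_bg_b,\qquad g_{b+1}=H_b/b.$$

The word *proposes* $g_b$ throughout block $b$. This proposal depends only on earlier inputs. Its norm is at most $2$, because $\|H_b\|\le\|H_{b-1}\|+2$.

Define

$$e_t(f)=|\langle f-u_t,a_t\rangle|+\langle f,f-u_t\rangle_+,$$

and note that $R_t(f)-R_t(u_t)\le e_t(f)$. The point of the next lemma is that this error can be made of order $1/m$ on average, although the error in norm is of order $1/\sqrt m$.

**Lemma 4.** *For every input sequence and every $g$, some word has proposals $f_t^*$ with*

$$\|f_t^*-u_t\|\le16/\sqrt m\quad(n<t\le2n),\qquad\sum_{n<t\le2n}e_t(f_t^*)\le104\,n/m.$$

**Proof.** Let $\bar a_b$ be the average of $\sigma_sa_s$ over block $b$. Put

$$E_b=H_b-\sum_{i\le b}\bar a_i,\qquad s_b=\langle E_{b-1},\Sigma_bE_{b-1}\rangle^{1/2}.$$

The block average of $|\langle a_s,E_{b-1}\rangle|$ is at most $s_b$. In particular $|\langle\bar a_b,E_{b-1}\rangle|\le s_b$.

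Since $\operatorname{tr}\Sigma_b\le1$, all eigenvalues after the first $m$ are at most $1/m$, and

$$s_b^2\le\max_i\langle v_{b,i},E_{b-1}\rangle^2+\|E_{b-1}\|^2/m.$$

So we can choose $d_b$ with $\langle d_b,E_{b-1}\rangle\le-s_b+\|E_{b-1}\|/\sqrt m$. Choose $\chi_b=1$ exactly when $\langle g_b,E_{b-1}\rangle>0$, and put $s_b'=s_b+\langle g_b,E_{b-1}\rangle_+$. As $\|E_b-E_{b-1}\|\le5$,

$$\|E_b\|^2+2s_b'\le\|E_{b-1}\|^2+4\|E_{b-1}\|/\sqrt m+25.$$

By induction, $\|E_b\|^2+2\sum_{i\le b}s_i'\le98b$ for $b\le2m$. Indeed, the induction hypothesis gives $\|E_{b-1}\|\le14\sqrt m$, and $4\cdot14+25\le98$. In particular $\sum_bs_b'\le98m$.

Let $t$ lie in a block $b>m$, and let $\bar u$ be the value of $u$ in the first round of that block. Then $g_b-\bar u=E_{b-1}/(b-1)$. Also $\|u_t-\bar u\|\le2/m$, because $\|u_{s+1}-u_s\|\le2/s$. This proves the norm bound. Moreover,

$$\sum_{n<t\le2n}e_t(f_t^*)\le\frac n{m^2}\sum_bs_b'+3n\cdot\frac2m\le104\,\frac nm.\qquad\square$$

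The algorithm plays $0$ in round 1 and then works in epochs $(n,2n]$, for $n=1,2,4,\dots$. In each epoch, put $J=\lfloor\frac13\log_2n\rfloor$ and

$$m_j=2^j,\qquad h_j=40\,m_j^{-1/2},\qquad p_j=\tfrac13m_j^{5/6}n^{-1/3},\qquad\lambda_j=m_j^{7/6}n^{-2/3}.$$

Since $m_J\le n^{1/3}$, we have $\sum_{j=1}^Jp_j<1$. Let $\Omega_j$ be the set of words for $m=m_j$.

A path defines hypotheses $f_t^0=0,f_t^1,\dots,f_t^J$ as follows: $f_t^j$ is the projection of the proposal of $\omega_j$ onto the ball of radius $h_j$ about $f_t^{j-1}$. All have norm at most $2$. Suppressing $t$, let $z_j=\langle f^j,a_t\rangle$. Let $I_j$ be the open interval between $z_{j-1}$ and $z_j$, and let $\Delta_j\le h_j$ be its length. With $0/0=0$, define

$$q_j(z)=p_j\,\mathbb E_{\mu_t}\frac{\mathbf 1\{z\in I_j\}}{\Delta_j},\qquad w_j=1-\sum_{i<j}p_i-\frac{p_j}2.$$

**Algorithm 1: Chained slope probing (one round of an epoch).**

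1. Draw a path from $\mu_t$.
2. With probability $p_j$, for $j=1,\dots,J$, play a uniform point of the segment $[f^{j-1},f^j]$. Otherwise play $f^J$.
3. Observe $a_t$, the prediction $Z$, and the slope $\psi_{\theta_t}'(Z)$. Let $A_j$ be the event that segment $j$ was used and the drawn path has $\Delta_j>0$.
4. For every path and level, compute
$$b_{t,j}=\tfrac{w_j}2\big(\|f^j\|^2-\|f^{j-1}\|^2\big)+p_j\Delta_j,\qquad\beta_{t,j}=\int_{I_j}\frac{\lambda_j\,dz}{q_j(z)+\lambda_j},$$
$$Y_{t,j}=\mathbf 1_{A_j}\mathbf 1\{Z\in I_j\}\,\frac{w_j\operatorname{sign}(z_j-z_{j-1})\,\psi_{\theta_t}'(Z)}{q_j(Z)+\lambda_j}.$$
5. Update $\mu_t$ by (2), which is restarted in each epoch.

**Theorem 3.** *There is an absolute constant $K$ such that Algorithm 1 has $\mathrm{Reg}_T\le KG^2X^2T^{2/3}$ for every $T$, every kernel with $k(x,x)\le X^2$, and all loss parameters. Hence $V_T^L\le V_T^S\le KG^2X^2T^{2/3}$.*

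**Proof.** *Step 1: the risk incurred.* The regularizer is convex and $\psi_{\theta_t}$ is $1$-Lipschitz. So, given the drawn path, the expected risk is at most

$$Q_t(\omega)=\Big(1-\sum_jp_j\Big)R_t(f^J)+\sum_jp_j\Big[\frac{R_t(f^{j-1})+R_t(f^j)}2+\Delta_j\Big].$$

This equals $R_t(0)+\sum_jc_{t,j}$, where $c_{t,j}=w_j[R_t(f^j)-R_t(f^{j-1})]+p_j\Delta_j$.

*Step 2: the estimates.* On $A_j$, the prediction $Z$ has sub-probability density $q_j$. Also

$$c_{t,j}-b_{t,j}=w_j\operatorname{sign}(z_j-z_{j-1})\int_{I_j}\psi_{\theta_t}'(z)\,dz.$$

The expectation $\mathbb E_tY_{t,j}$ is the same expression with the factor $q_j/(q_j+\lambda_j)$ inside the integral. Furthermore, $\mathbb E_tY_{t,j}^2\le\int_{I_j}q_j/(q_j+\lambda_j)^2$. Finally $|c_{t,j}|\le4h_j$ and $\beta_{t,j}\le h_j$. Hence (1) holds with $B_j=8h_j$.

Since $q_j(z)\ge(p_j/h_j)\,\mu_t(z\in I_j)$ and $I_j\subset[-2,2]$,

$$\mathbb E_{\mu_t}\beta_{t,j}\le4\lambda_jh_j/p_j.$$

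By Lemma 2, the expected excess over $\min_\omega\sum_tQ_t(\omega)$ in the epoch is at most

$$\sum_{j=1}^J\Big[\big(8\ln(4m_j)+1920\big)m_j^{-1/6}n^{2/3}+51200\,m_j^{1/6}n^{1/3}\Big]=O(n^{2/3}).$$

*Step 3: a good path.* Fix the realized stream and any $g$. At each level take the word given by Lemma 4. The bounds of that lemma also hold for $f^0=0$ with $m_0=1$. Consecutive proposals are within $16(1+\sqrt2)m_j^{-1/2}<h_j$ of each other, so no projection changes them. As $\Delta_j\le e_t(f^{j-1})+e_t(f^j)$, this path satisfies

$$\sum_t[Q_t(\omega)-R_t(u_t)]\le\frac{104\,n}{m_J}+468\sum_j\frac{p_jn}{m_j}=O(n^{2/3}).$$

If the stream ends inside the epoch, pad it with $a_t=0$ when applying Lemma 4. The bound persists because $e_t\ge0$.

Step 3 holds for every stream and every $g$, with absolute constants. Summing over epochs and adding Lemma 3 completes the proof. $\square$

### 4.5. Convergence on the Other Side of the Threshold

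In this subsection $T\ge2$ is known to the learner. Constants may depend on the kernel, the domain and the loss parameters.

**Lemma 5.** *Let $S$ be a finite subset of the unit ball of $\mathcal H$. If $\varepsilon=0$ or $\operatorname{diam}S<W$, then a label-discarding learner has regret $O(\sqrt T\ln(|S|T))$ against $S$ over at most $T$ rounds.*

**Proof.** Write $z_g=\langle g,a_t\rangle$. Under either hypothesis, all predictions $z_g$ with slope zero have the same loss $\psi^\circ$. Put $\psi^\circ=0$ if there are none.

Use Lemma 2 with $J=1$, $\Omega_1=S$ and $\lambda=T^{-1/2}$, and play a draw from $\mu_t$. Let $P$ be the probability that this draw makes the sample a support vector. Set

$$c(g)=\frac{R_t(g)-\psi^\circ}W,\qquad b(g)=\frac{\|g\|^2}{2W},\qquad Y(g)=\mathbf 1\{\text{support vector}\}\,\frac{\psi_{\theta_t}(z_g)-\psi^\circ}{W(P+\lambda)}.$$

The learner can compute $Y$, since it knows the label whenever the indicator is $1$. Without the label, it can compute

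$$P^\pm(g)=\mu_t\{g':0\le\pm(z_{g'}-z_g)\le W/3\},\qquad\beta(g)=\frac\lambda{P^+(g)+\lambda}+\frac\lambda{P^-(g)+\lambda}.$$

If $z_g$ has slope zero, then $Y(g)=0$ and $c(g)=b(g)$. Otherwise $z_g$ lies in a sloping interval of length at least $W$, so $P\ge\min\{P^+(g),P^-(g)\}$. In that case both the bias and $\lambda\mathbb E_tY^2$ are at most $\lambda/(P+\lambda)\le\beta(g)$. Thus (1) holds with $B_1=O(1)$.

Partition $[-1,1]$ into $\lceil6/W\rceil$ cells of length at most $W/3$. Sort the hypotheses in one cell by prediction, and call their masses $\mu_1,\mu_2,\dots$. Then

$$\sum_i\frac{\mu_i}{\lambda+\mu_1+\dots+\mu_i}\le\ln(1+1/\lambda).$$

Applying this in both orders gives $\mathbb E_{\mu_t}\beta\le2\lambda\lceil6/W\rceil\ln(1+1/\lambda)$. Lemma 2 now gives the claim. $\square$

**Theorem 4.** *Let $k$ be a Gaussian kernel on a bounded subset of $\mathbb R^d$. If $\varepsilon=0$ or $W>1$, then $V_T^L=O(\sqrt T\ln^{d+2}T)$.*

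**Proof.** *Step 1: a finite class.* Replacing $g$ by $g/\|g\|$ when $\|g\|>1$ lowers every $R_t$. So comparators may be taken in the unit ball. The logarithm of its sup-norm covering number at radius $\eta$ is $O(\ln^{d+1}(1/\eta))$ [16].

Partition the ball accordingly into cells of sup-norm diameter at most $1/T$. From each cell choose an element whose squared norm is within $1/T$ of the infimum on that cell. The resulting set $\mathcal G$ has $\ln|\mathcal G|=O(\ln^{d+1}T)$. For every $g\in\mathcal H$, some $g'\in\mathcal G$ satisfies $R_t(g')\le R_t(g)+2/T$ on all samples. If $\varepsilon=0$, Lemma 5 finishes the proof.

*Step 2: rough estimates.* Let $W>1$ and $\rho=\min\{1,(W-1)^2\}/200$. We may assume that $T$ is large. Put $F_t=t^{-1}\sum_{s\le t}(R_s-R_s(0))$. Each summand is bounded in absolute value by $2$ on $\mathcal G$.

Since the domain is bounded, a multiple $f^\circ$ of one kernel section satisfies $1\le\langle f^\circ,a_t\rangle=O(1)$ on all inputs. In each round, with probability $T^{-1/2}$, *probe* by playing $\xi f^\circ$ with $\xi$ uniform on $[-1,1]$. If $Z$ is the prediction, then for $|z|\le1$

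$$\mathbf 1\{\text{probe}\}\;2\sqrt T\,\langle f^\circ,a_t\rangle\operatorname{sign}(z)\,\mathbf 1\{Z\text{ is between }0\text{ and }z\}\,\psi_{\theta_t}'(Z)$$

is an unbiased estimate of $\psi_{\theta_t}(z)-\psi_{\theta_t}(0)$. Its magnitude and conditional variance are both $O(\sqrt T)$. Averaging and adding the regularizer gives an estimate $\hat F_t$.

Bernstein's inequality for martingales gives $\mathbb P(|\hat F_t(g)-F_t(g)|>\rho)\le2e^{-ct/\sqrt T}$ for some $c>0$. Hence there is $t_0=O(\sqrt T\ln^{d+1}T)$, with $t_0\ge2/\rho$, such that with probability at least $1-1/T$,

$$|\hat F_t-F_t|\le\rho\ \text{ on }\mathcal G\quad\text{for all }t_0\le t\le T.\tag{4}$$

*Step 3: localization.* Apart from probes, play $0$ until round $t_0$. Then use the $O(\ln T)$ phases $(t_i,t_{i+1}]$, where $t_{i+1}=\min\{T,\lfloor(1+\rho)t_i\rfloor\}$. On the non-probing rounds of phase $i$, run Lemma 5 with

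$$S_i=\{g\in\mathcal G:\hat F_{t_i}(g)\le\min_{\mathcal G}\hat F_{t_i}+10\rho\}.$$

If $\operatorname{diam}S_i\ge W$, replace $S_i$ by a singleton, so that the lemma always applies.

Suppose that (4) holds. On $S_i$, the function $F_{t_i}$ is within $12\rho+2/T\le13\rho$ of its infimum over $\mathcal H$. Property 2 gives $\operatorname{diam}S_i\le1+\sqrt{104\rho}<W$, so no replacement occurs. Also $|F_{t_{i+1}}-F_{t_i}|\le4\rho$ on $\mathcal G$. Therefore $S_i$ contains a minimizer $g_i$ of $F_{t_{i+1}}$ over $\mathcal G$.

Induction on the phases (the be-the-leader argument) gives

$$\min_{g\in\mathcal G}\sum_{t\le t_0}R_t(g)+\sum_i\sum_{t_i<t\le t_{i+1}}R_t(g_i)\le\min_{g\in\mathcal G}\sum_{t\le T}R_t(g).$$

The initial rounds cost $O(t_0)$. In expectation, the probes cost $O(\sqrt T)$ and failure of (4) costs $O(1)$. Each phase costs $O(\sqrt T\ln^{d+1}T)$ by Lemma 5. Summing these terms proves the theorem. $\square$

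Theorems 1, 3 and 4 together give the threshold.

**Corollary 1.** *For a Gaussian kernel on a nonempty bounded subset of $\mathbb R^d$ and fixed parameters,*

$$V_T^L=\begin{cases}\Theta(T^{2/3})&\text{if }\varepsilon>0\text{ and }\delta-\varepsilon<C\max\{1,\tau\}^2,\\[2pt] \sqrt T\,(\ln T)^{O(1)}&\text{if }\varepsilon=0\text{ or }\delta-\varepsilon>C\max\{1,\tau\}^2.\end{cases}$$

## 5. Numerical Illustration

The experiments in [1] use a Gaussian kernel and $\varepsilon=0.04$. They search over $C\in\{0.1,0.5\}$, $\delta\in\{0.4,0.8,1.6\}$ and $\tau\in\{0.4,0.8,1,1.2,1.4\}$. The table gives $W$ for $C=0.5$. The values for $C=0.1$ are five times larger.

| | $\tau\le1$ | $\tau=1.2$ | $\tau=1.4$ |
|---|---|---|---|
| $\delta=0.4$ | **0.72** | **0.50** | **0.37** |
| $\delta=0.8$ | 1.52 | 1.06 | **0.78** |
| $\delta=1.6$ | 3.12 | 2.17 | 1.59 |

The threshold passes through this grid. For six of the thirty settings, shown in bold, no label-discarding learner has worst-case regret $O(\sqrt T)$. For the other twenty-four, that rate is attainable on bounded domains up to logarithms, but not by a learner that uses only inputs and slopes.

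## 6. Conclusions

A $\sqrt T$ guarantee cannot hold unconditionally for TIPOSVR, or for any randomized method that sees only inputs and slopes. The optimal rate for such methods is $\Theta(T^{2/3})$ for every kernel considered here. For the Gaussian kernel on a bounded domain, keeping the labels of support vectors restores $\sqrt T$ up to logarithms when $W>1$ or $\varepsilon=0$. It does not improve the rate when $W<1$ and $\varepsilon>0$.

We have not settled the boundary $W=1$ with $\varepsilon>0$, the logarithmic factors in Theorem 4, or whether that theorem extends to all bounded kernels. The rate of sample-discarding learners on bounded domains also remains open.

## References

1. Shan, X.; Zhang, Z.; Li, X.; Xie, Y.; You, J. Robust online support vector regression with truncated ε-insensitive pinball loss. *Mathematics* **2023**, *11*, 709.
2. Collobert, R.; Sinz, F.; Weston, J.; Bottou, L. Trading convexity for scalability. In *ICML*, 2006.
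3. Liang, X.; Zhang, Z.; Song, Y.; Jian, L. Kernel-based online regression with canal loss. *Eur. J. Oper. Res.* **2022**, *297*, 268–279.
4. Rakhlin, A.; Sridharan, K.; Tewari, A. Online learning via sequential complexities. *J. Mach. Learn. Res.* **2015**, *16*, 155–186.
5. Suggala, A.S.; Netrapalli, P. Online non-convex learning: Following the perturbed leader is optimal. In *ALT*, 2020.
6. Charikar, M.; Pabbaraju, C.; Tewari, A. From non-convex to strongly convex: Curvature-adaptive FTPL for online optimization. arXiv:2606.02948, 2026.
7. Hazan, E.; Singh, K.; Zhang, C. Efficient regret minimization in non-convex games. In *ICML*, 2017.
8. Barakat, A.; Kontogiannis, A.; Pollatos, V.; Panageas, I.; Varvitsiotis, A. Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.
9. Bartók, G.; Foster, D.P.; Pál, D.; Rakhlin, A.; Szepesvári, C. Partial monitoring: Classification, regret bounds, and algorithms. *Math. Oper. Res.* **2014**, *39*, 967–997.
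10. Cesa-Bianchi, N.; Colomboni, R.; Kasy, M. Adaptive maximization of social welfare. *Econometrica* **2025**, *93*.
11. Cesa-Bianchi, N.; Gaillard, P.; Gentile, C.; Gerchinovitz, S. Algorithmic chaining and the role of partial feedback in online nonparametric learning. In *COLT*, 2017.
12. Kocák, T.; Neu, G.; Valko, M.; Munos, R. Efficient learning by implicit exploration in bandit problems with side observations. In *NIPS*, 2014.
13. Auer, P.; Cesa-Bianchi, N.; Freund, Y.; Schapire, R.E. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* **2002**, *32*, 48–77.
14. Alweiss, R.; Liu, Y.P.; Sawhney, M. Discrepancy minimization via a self-balancing walk. In *STOC*, 2021.
15. Hazan, E.; Agarwal, A.; Kale, S. Logarithmic regret algorithms for online convex optimization. *Mach. Learn.* **2007**, *69*, 169–192.
16. Kühn, T. Covering numbers of Gaussian reproducing kernel Hilbert spaces. *J. Complexity* **2011**, *27*, 489–499.
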